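\documentclass[preprint]{elsarticle}

\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Learning to Replace an Expert Projective Cone Scheduler at Any Stable Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

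\begin{abstract}
Existing guarantees for learning a projective cone scheduler concern the prediction of an expert's next decision. They do not say what happens to the queues once the expert leaves and the learned policy takes control. In this paper, we answer that question. We observe the expert for $T$ time slots, starting from an empty system, and fit a cone scheduler with one semidefinite program. For bounded i.i.d.\ arrivals with non-degenerate covariance, we show that with any prescribed confidence the long-run mean distance between the learner's backlog and the expert's is $O(\bar x/\sqrt{T}+\ln(2+\bar x))$, where $\bar x$ is the expert's long-run mean backlog. The constant does not depend on the load, and any number of bottlenecks is allowed. The learner can therefore take over arbitrarily long before the system reaches steady state, even though it may then disagree with the expert on half of all decisions. We show that no method improves on the rate $1/\sqrt T$. We also show that the empty start matters: a demonstration that begins with a backlog of steady-state size can require order $\eps^{-2}$ slots, where $\eps$ is the distance to capacity.
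\end{abstract}

\end{frontmatter}

\section{Introduction\label{sec:intro}}

Many processing systems are run by people who schedule well but cannot write down the rule they follow. Projective cone scheduling (PCS)~\cite{Armony,RossBambos,RBM} is a natural model for such a rule. Every policy in the class has maximal throughput, and a matrix of parameters determines how congestion is shared among the queues. Master~\cite{Master} proposed learning this matrix from an expert in order to automate the expert's job, and gave an online algorithm whose average prediction loss tends to zero. That guarantee is measured along the expert's trajectory while the expert keeps supplying corrections. To automate the job we need something else: after the expert has gone, the learned policy should produce the backlogs that the expert would have produced.

There is an apparent obstacle. If the arrival rate is at distance $\eps$ from the boundary of the capacity region, then steady-state backlogs have order $1/\eps$, and it takes order $\eps^{-2}$ slots to build them up. A shorter demonstration ends before reaching the states in which the learned policy will spend its life. One would therefore expect the necessary observation time to diverge in heavy traffic, which is where scheduling matters most.

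In this paper, we show that it does not. Suppose that a cone scheduler is fitted to the first $T$ decisions of an expert who starts with an empty system. Let $x_t$ and $\hat x_t$ be the backlogs when the expert and the fitted policy separately serve the same new arrivals, and let $\bar x=\limsup_t\Ebb\norm{x_t}$. Our main result, Theorem~\ref{thrm:infinite}, is that with probability at least $1-\delta$ over the demonstration,
\begin{equation}
  \limsup_{t\to\infty}\Ebb\norm{\hat x_t-x_t}
  \le C_\delta\left(\frac{\bar x}{\sqrt T}+\ln(2+\bar x)\right),
  \label{eq:main}
\end{equation}
with one constant for all arrival rates in the interior of the capacity region. Thus the error is either $O(\ln T)$ customers or a fraction $O(1/\sqrt T)$ of the backlog. The same bound holds for the difference in any 1-Lipschitz holding cost. The rate $1/\sqrt T$ is minimax optimal.

The algorithm in~\cite{Master} builds on the online inverse optimization method of~\cite{Barmann}. That subject has since advanced to logarithmic regret~\cite{Gollapudi}, to regret independent of the horizon (see~\cite{Cai} and its references), and to the optimal dependence on the dimension~\cite{Sakaue,Gupta}. Tight generalization bounds are also known for sampled contexts~\cite{Fatemi}. These results evaluate the learner either under continuing feedback or on the training distribution. General results on imitation learning, e.g.~\cite{DAgger,Foster}, do evaluate the learner in control, but they use interaction with the expert or full-length demonstrations, and they work by making disagreement with the expert rare. No such argument can give~\eqref{eq:main}. In an example in Section~\ref{sec:examples}, our policy satisfies~\eqref{eq:main} while disagreeing with the expert in about half of all slots.

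Our methods are related to three lines of work. The first is the perceptron cycling theorem of Block and Levin~\cite{BlockLevin}, which was quantified in~\cite{Amaldi} and applied to herding in~\cite{Gelfand}. Lemma~\ref{lem:cycle} is a form of it. The second is the pathwise sensitivity of reflected processes~\cite{DupuisIshii} and, closest to us, the fluctuation bound of Sharifnassab, Tsitsiklis and Golestani~\cite{STG}, which compares a weighted MaxWeight system with its own fluid model. Lemma~\ref{lem:steer} is an estimate of that type. The third is the drift approach to state space collapse~\cite{Hajek,Eryilmaz,Hurtado}, which gives Lemma~\ref{lem:drift}. We prove the versions that we need. The main new step is to determine what a transient trajectory reveals about the expert's matrix, uniformly over all the ways in which the load can approach several bottlenecks (Lemma~\ref{lem:probe} and Theorem~\ref{thrm:ident}). A contraction argument then carries this information to infinite time.

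Section~\ref{sec:dynamics} sets up the model. Section~\ref{sec:algos} gives the algorithm and proves the upper bounds. Section~\ref{sec:examples} proves the lower bounds on two small examples. Extensions and open questions are in Sections~\ref{sec:extensions} and~\ref{sec:conclusions}.

\section{Projective Cone Scheduling Dynamics and Geometry\label{sec:dynamics}}

There are $n$ queues and a finite set $\Scal\subset\Zbb_+^n$ of configurations. Each queue is served by some configuration. As in~\cite{RBM,STG}, we assume that $\Scal$ is closed under setting a coordinate to zero. For $\kappa\ge1$, let $\Bcal_\kappa$ be the set of symmetric matrices with non-positive off-diagonal entries and $I\preceq B\preceq\kappa I$. Rescaling a matrix does not change its policy, so $\kappa$ is just a bound on the condition number. We write $\ip{u}{v}_B=\ip{u}{Bv}$ and $\norm{\cdot}_B$ for the associated norm. Unmarked norms and distances are Euclidean. The scheduler with matrix $B$ generates the backlogs
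\begin{equation}
  s_t=\mu(x_t;B)=\arg\max_{s\in\Scal}\ip{s}{x_t}_B,\qquad
  d_t=\min\set{s_t,x_t},\qquad x_{t+1}=x_t-d_t+a_t,
\end{equation}
where the minimum is component-wise and ties are broken by a fixed ordering.

The capacity region is the full-dimensional polytope $P=\operatorname{conv}(\Scal)$. Departures lie in the finite set $\Dcal=P\cap\Zbb^n$, and we put $\Vcal=\Dcal-\Dcal$. Unless stated otherwise, the arrivals $a_t\in\Zbb_+^n$ are i.i.d.\ with
\begin{equation}
  \norm{a_t}\le\bar a,\qquad \operatorname{Cov}(a_t)\succeq\sigma^2I,\qquad \lambda=\Ebb a_t\in P,
  \label{eq:arrivals}
\end{equation}
where $\sigma>0$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $(\Scal,\kappa,\bar a,\sigma)$. The constant $C_\delta$ may also depend on $\delta$. \emph{No constant depends on $\lambda$ or $T$.}

For $u\in P$, define the gap
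\begin{equation}
  g_B(x,u)=\max_{s\in\Scal}\ip{s-u}{x}_B .
\end{equation}
It is non-negative, sublinear and $C$-Lipschitz in $x$. There is a constant $\gamma\ge1$ such that for all $B\in\Bcal_\kappa$, $s\in\Scal$ and $x\in\Zbb_+^n$,
\begin{equation}
  g_B(x,\min\set{s,x})\le g_B(x,s)+\gamma .
  \label{eq:trunc}
\end{equation}
Indeed, coordinate $i$ is truncated only if $x(i)<s(i)$, and then $(Bx)(i)\le\kappa s(i)$. In particular, $g_B(x_t,d_t)\le\gamma$ along every trajectory of $B$.

Let $F_1,\dots,F_m$ be the facets of $P$, with outer unit normals $\nu_1,\dots,\nu_m$. The slack of $u$ at $F_j$ is $\eps_j(u)=\max_{s\in\Scal}\ip{\nu_j}{s-u}$. We abbreviate $\eps_j=\eps_j(\lambda)$ and $\eps=\min_j\eps_j$. By Hoffman's bound~\cite{Hoffman}, if the facets indexed by $J$ have a common point, then
\begin{equation}
  \dist\Big(\lambda,\bigcap_{j\in J}F_j\Big)\le C\max_{j\in J}\eps_j .
  \label{eq:hoffman}
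\end{equation}
If they have no common point, then $\max_{j\in J}\eps_j\ge c$ by compactness.

Put $r_j=B^{-1}\nu_j$. For a non-empty face $G$ of $P$, let $N_G$ be the cone generated by $\set{\nu_j:G\subset F_j}$, and let $K_G=B^{-1}N_G$. Then $z\in K_G$ if and only if $g_B(z,u)=0$ for all $u\in G$. Let $L_G=\operatorname{span}(G-G)$ and let $\pi_G$ be the Euclidean projection onto $L_G$. If $s=\mu(x;B)$, then $Bx$ lies in the normal cone of $P$ at $s$. Carath\'eodory's theorem therefore gives coefficients $\alpha_j\ge0$ with
\begin{equation}
  x=\sum_{j:\,s\in F_j}\alpha_jr_j,\qquad \sum_j\alpha_j\le C\norm{x},\qquad
  g_B(x,u)=\sum_j\alpha_j\eps_j(u)\quad(u\in P).
  \label{eq:decomp}
\end{equation}

\section{The Learning Algorithm\label{sec:algos}}

The expert uses an unknown $B\in\Bcal_\kappa$. A \emph{demonstration} consists of the pairs $(x_t,s_t)$ for $0\le t<T$, with $x_0=0$. A matrix $\hat B$ is \emph{consistent} if $g_{\hat B}(x_t,s_t)=0$ for each of these pairs. Algorithm~\ref{algo} returns the best-conditioned consistent matrix. Since $B$ is feasible, the output lies in $\Bcal_\kappa$. The algorithm needs to know neither $\kappa$ nor the arrival law, and our guarantees hold simultaneously for all consistent matrices in $\Bcal_\kappa$.

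\begin{algorithm}
  \SetKwInOut{Input}{Input}
  \SetKwInOut{Output}{Output}
  \Input{$((x_0,s_0),\dots,(x_{T-1},s_{T-1}))$}
  \Output{the policy $\mu(\cdot\,;\hat B)$}
  Minimize $k$ over $k\in\Rbb$ and symmetric $\hat B$, subject to

  \quad $I\preceq\hat B\preceq kI$ and $\hat B(i,j)\le0$ for $i\ne j$,

  \quad $\ip{s_t-s}{\hat Bx_t}\ge0$ for all $t<T$ and $s\in\Scal$.
  \caption{Learning from an Empty Start\label{algo}}
\end{algorithm}

We first show that the distance between two controlled trajectories depends on the largest gap, not on the sum of the gaps. We then show that the demonstration controls the gap at every state, visited or not. The finite and infinite horizon guarantees follow from these two facts.

\subsection{A Pathwise Bound}

\begin{lemma}\label{lem:cycle}
Let $B\in\Bcal_\kappa$ and $\eta\ge1$. Suppose that $w_{t+1}=w_t+v_t$, where $v_t\in\Vcal$ and $\ip{v_t}{w_t}_B\le\eta$. Then $\norm{w_t}_B\le2\norm{w_0}_B+C\eta$ for all $t$.
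\end{lemma}

\begin{proof}
In this proof all inner products, norms and projections are those of $B$. We use induction on the dimension of a subspace $U$ that is spanned by members of $\Vcal$ and contains every $w_t$. The case $U=\set{0}$ is trivial, and the lemma is the case $U=\Rbb^n$.

Fix a small constant $\theta_0$, and put $\theta_{i+1}=\theta_i^2$ and $C_0=\theta_{\abs{\Vcal}}^{-2}$. Suppose first that $R=\norm{w_0}\ge C_0\eta$. By the pigeonhole principle there is $\theta\in\set{\theta_0,\dots,\theta_{\abs\Vcal}}$ such that each $v\in\Vcal\cap U$ is either \emph{flat}, meaning $\abs{\ip{v}{w_0}}\le\theta^2R$, or \emph{steep}, meaning $\abs{\ip{v}{w_0}}\ge\theta R$. Note that $1\le\eta\le\theta^2R$. Until the last paragraph, the constants $C$ do not depend on $\theta_0$.

Let $U'$ be the span of the flat vectors, let $u_0$ be the projection of $w_0$ onto $U'$, and let $w^*=w_0-u_0$. Expanding $u_0$ in a basis of flat vectors gives $\norm{u_0}^2=\ip{u_0}{w_0}\le C\norm{u_0}\theta^2R$, so $\norm{u_0}\le C\theta^2R$. For small $\theta_0$ it follows that $U'\ne U$ and that
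\begin{equation}
  \abs{\ip{v}{w^*}}\ge\theta R/2\qquad\text{for every steep }v.
  \label{eq:steep}
\end{equation}

Define an \emph{epoch} to last until $N=\ceil{\theta^2R}$ steep steps have been taken, and forever if this never happens. During the epoch write $w_t=w^*+y_t+u_t$, where $y_t$ is the sum of the steep steps so far and $u_t-u_0$ is the sum of the flat steps. Then $\norm{y_t}\le C\theta^2R$, and at a flat step $\ip{v_t}{u_t}\le\eta+C\theta^2R$. The induction hypothesis in $U'$ gives $\norm{u_t}\le C\theta^2R$. Hence, up to and including the end of the epoch,
\begin{equation}
  \norm{w_t-w^*}\le C\theta^2R .
  \label{eq:still}
\end{equation}
In particular $\norm{w_t}\le2R$. At a steep step we have $\ip{v_t}{w^*}\le\eta+C\theta^2R<\theta R/2$, so~\eqref{eq:steep} forces $\ip{v_t}{w^*}\le-\theta R/2$. If the epoch ends at time $t$, then
\begin{equation}
  \norm{w_t}^2=\norm{w^*}^2+2\ip{w^*}{y_t}+\norm{y_t+u_t}^2
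  \le(1-\theta^3+C\theta^4)R^2\le(1-\theta^3/2)R^2 .
  \label{eq:shrink}
\end{equation}

For a general sequence, begin a new epoch whenever none is in progress and $\norm{w_t}\ge C_0\eta$. By~\eqref{eq:shrink}, every epoch begins at norm at most $\max\set{\norm{w_0},C_0\eta+C}$, and the norm at most doubles within an epoch.
\end{proof}

\begin{theorem}\label{thrm:path}
Let $B,\hat B\in\Bcal_\kappa$ generate $(x_t,s_t,d_t)$ and $(\hat x_t,\hat s_t,\hat d_t)$ from the same, completely arbitrary, arrival sequence. Put $\eta=2\gamma+\max_{t<H}g_{\hat B}(x_t,s_t)$. Then
\begin{equation}
  \max_{t\le H}\norm{\hat x_t-x_t}_{\hat B}\le2\norm{\hat x_0-x_0}_{\hat B}+C\eta .
\end{equation}
\end{theorem}

\begin{proof}
The difference $w_t=\hat x_t-x_t$ has increments $v_t=d_t-\hat d_t\in\Vcal$. By~\eqref{eq:trunc},
\begin{equation*}
  \ip{v_t}{w_t}_{\hat B}=\ip{d_t-\hat d_t}{\hat x_t}_{\hat B}+\ip{\hat d_t-d_t}{x_t}_{\hat B}
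  \le g_{\hat B}(\hat x_t,\hat d_t)+g_{\hat B}(x_t,d_t)\le\eta .
\end{equation*}
Now apply Lemma~\ref{lem:cycle} with the matrix $\hat B$.
\end{proof}

\subsection{Steering and Drift Bounds}

This subsection concerns the expert's trajectory alone.

\begin{lemma}\label{lem:steer}
Let $G$ be a face, and let $z_t\in K_G$, $u_t\in G$ and $\eta\ge1$. If
$\norm{x_0+\sum_{i<t}(a_i-u_i)-z_t}\le\eta$ for all $t\le H$, then $\norm{x_t-z_t}\le C\eta$ for all $t\le H$.
\end{lemma}

\begin{proof}
There are vertices $q_t$ of $G$ such that $\norm{\sum_{i<t}(q_i-u_i)}\le C$ for all $t$. To find them, in slot $t$ credit each vertex with its weight in a convex representation of $u_t$, then select a vertex with the largest credit and charge it one unit. The credits sum to zero and stay above $-1$, so they are bounded.

Let $w_t=\sum_{i<t}(q_i-d_i)$. Then $\norm{w_t-(x_t-z_t)}\le C\eta$. Since $\ip{q_t-d_t}{x_t}_B\le\gamma$ and $\ip{q_t-d_t}{z_t}_B\ge0$, we have $\ip{q_t-d_t}{w_t}_B\le C\eta$. Lemma~\ref{lem:cycle} gives $\norm{w_t}\le C\eta$.
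\end{proof}

We combine this with a standard support estimate. For each $A\ge1$ there is $p(A)>0$ such that, for all sufficiently large $\rho$ and all deterministic vectors $b_t$ with $\norm{b_t-\lambda}\le A/\rho$,
\begin{equation}
  \Pbb\Big(\Big\|\sum_{i<t}(a_i-b_i)\Big\|\le\rho\text{ for all }t\le A\rho^2\Big)\ge p(A).
  \label{eq:tube}
\end{equation}
This is uniform over the laws in~\eqref{eq:arrivals}. Indeed, along any sequence with $\rho\to\infty$, there is a subsequence on which the covariances and the rescaled Lipschitz paths $\rho^{-1}\sum(b_i-\lambda)$ converge. Donsker's theorem for bounded triangular arrays applies, and a non-degenerate Brownian motion gives positive probability to every tube around such a path.

We will use two consequences of Lemma~\ref{lem:steer}, both with $u_t$ equal to the point of $G$ nearest to $\lambda$. Let $y\in K_G$.

\emph{Staying.} Taking $z_t=y$ and using Doob's inequality gives
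\begin{equation}
  \Ebb\max_{t\le H}\norm{x_t-y}\le C\big(1+\norm{x_0-y}+H\dist(\lambda,G)+\sqrt H\big).
  \label{eq:stay}
\end{equation}

\emph{Moving.} Suppose that $\rho\to\infty$, $\dist(\lambda,G)=O(1/\rho)$, $y'\in K_G$ and $\norm{y'-y}=O(\rho)$. Let $z_t$ move linearly from $y$ to $y'$ in $H=\ceil{\rho^2}$ slots. By~\eqref{eq:tube}, with probability bounded away from zero,
\begin{equation}
  \norm{x_H-y'}\le C(\norm{x_0-y}+\rho).
  \label{eq:move}
\end{equation}
The length of the move affects the probability, but it does not affect the constant in~\eqref{eq:move}.

In the next lemma, $\Delta$ denotes a one-slot increment and $\Ebb_t$ denotes expectation given $x_t$.

\begin{lemma}\label{lem:drift}
Let $G$ be a face, possibly $P$, and let $u\in G$ and $0<\beta\le\operatorname{diam}P$. Suppose that $\eps_j(u)\ge\beta$ whenever $G\not\subset F_j$, and that $\norm{\lambda-u}_B\le\beta/2$. Let $D_t$ be the $B$-distance from $x_t$ to $K_G$, and let $\bar D_t=(D_t^2+\beta^{-2})^{1/2}$. Then:
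\begin{enumerate}
\item[(a)] $\Ebb_t\Delta(D_t^2)\le-\beta D_t+C$.
\item[(b)] $\Ebb_t\Delta\bar D_t\le C\beta$ always, and $\Ebb_t\Delta\bar D_t\le-c\beta$ when $\bar D_t\ge C/\beta$.
\item[(c)] For a constant $\theta>0$, the process $Z_t=e^{\theta\beta\bar D_t}$ satisfies $\Ebb_tZ_{t+1}\le(1-c\beta^2)Z_t+C\beta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be the $B$-projection of $x_t$ onto $K_G$ and let $y=x_t-z$. Then $\ip{y}{z}_B=0$, and $\ip{y}{\nu_j}\le0$ whenever $G\subset F_j$. If $y\ne0$, it follows that $u+\beta y/\norm{y}_B\in P$. Therefore $\ip{d_t-u}{x_t}_B\ge\beta D_t-\gamma$, which also holds if $y=0$. Since $\ip{d_t-u}{z}_B\le0$, we obtain $\ip{d_t-\lambda}{y}_B\ge\beta D_t/2-\gamma$. Part (a) follows from $D_{t+1}\le\norm{y+a_t-d_t}_B$.

Part (b) follows from $\Delta\bar D_t\le\Delta(D_t^2)/(2\bar D_t)$. Since $\abs{\Delta\bar D_t}\le C$, we have
\begin{equation*}
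  \Ebb_tZ_{t+1}\le Z_t\big(1+\theta\beta\,\Ebb_t\Delta\bar D_t+C\theta^2\beta^2\big).
\end{equation*}
Taking $\theta$ small, and noting that $Z_t\le C$ when $\bar D_t\le C/\beta$, gives (c).
\end{proof}

When $\eps>0$, we can take $G=P$, $u=\lambda$ and $\beta=\eps$, so that $D_t=\norm{x_t}_B$. This proves the upper bound in
\begin{equation}
  c/\eps\le\bar x=\limsup_{t\to\infty}\Ebb\norm{x_t}\le C/\eps .
  \label{eq:xbar}
\end{equation}
For the lower bound, choose $j$ with $\eps_j=\eps$. If $\eps$ is small, then~\eqref{eq:tube} with $\rho=1/\eps$ and $b_t=\lambda+3\eps\nu_j$ shows that $\ip{\nu_j}{x_t}$ increases by at least $1/\eps$ over any $\ceil{\eps^{-2}}$ slots with probability at least $c$. Otherwise we use $x_{t+1}\ge a_t$.

The backlog is thus large in heavy traffic. In contrast, the gap of the mean arrival vector stays bounded.

\begin{lemma}\label{lem:moment}
We have $\Ebb\exp(c\,g_B(x_t,\lambda))\le C$ for all $t$ if $x_0=0$, and for all sufficiently large $t$ from any fixed $x_0$.
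\end{lemma}

\begin{proof}
Fix $j$ with $\eps_j>0$, and a large constant $\Gamma$. For some $b\in\set{\eps_j\Gamma^{-i}:0\le i\le m}$, the interval $[b/\Gamma,b)$ contains none of $\eps_1,\dots,\eps_m$. Let $G$ be the intersection of the facets whose slack is below $b/\Gamma$, or $P$ if there are none. By~\eqref{eq:hoffman} and the remark after it, $G$ contains a point $u$ with $\norm{\lambda-u}_B\le b/4$. Every other facet has slack at least $b/2$ at $u$. So $G\not\subset F_j$, and Lemma~\ref{lem:drift} applies with $\beta=b/2\ge c\eps_j$. Denote its processes by $D_t^{(j)}$ and $Z_t^{(j)}$.

Let $q$ be the average of the vertices of $G$, so that $\eps_j(q)\ge c$. The function $g_B(\cdot,q)$ is Lipschitz and vanishes on $K_G$. Hence the coefficient $\alpha_j$ of $x_t$ in~\eqref{eq:decomp} satisfies $c\alpha_j\le g_B(x_t,q)\le CD_t^{(j)}$. Using~\eqref{eq:decomp} again, $g_B(x_t,\lambda)\le C\sum_j\eps_jD_t^{(j)}$, where the sum is over $j$ with $\eps_j>0$. Thus $\exp(c\,g_B(x_t,\lambda))\le\sum_jZ_t^{(j)}$, and Lemma~\ref{lem:drift}(c) completes the proof.
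\end{proof}

\subsection{An Identification Bound}

If $z\in K_G$, then the expert is indifferent at $z$ among the points of $G$, that is, $\pi_GBz=0$. We want the data to force approximately the same indifference on the learner. Say that a stretch of the trajectory \emph{certifies $(G,z)$ at level $M$} if
\begin{equation*}
  \norm{\pi_G\hat Bz}\le M
\end{equation*}
for every $\hat B\in\Bcal_\kappa$ that satisfies $g_{\hat B}(x_t,d_t)\le\gamma$ throughout the stretch. By~\eqref{eq:trunc}, consistent matrices satisfy this condition throughout the demonstration.

The next lemma is the core of the paper. It says that a trajectory at distance of order $\rho$ from $z$ can certify $z$ at a level that does not grow with $\rho$. With several bottlenecks we cannot expect the trajectory to come within a bounded distance of $z$, or even of $K_G$. The proof assembles the certificate from visits to other places.

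\begin{lemma}\label{lem:probe}
For every $A\ge1$ there is $M\ge1$, depending only on $A$ and $(\Scal,\kappa,\bar a,\sigma)$, with the following property. Let $G\ne P$ be a face and let $z\in K_G$. Suppose that
\begin{equation*}
  \rho\ge M,\qquad \dist(\lambda,G)\le A/\rho,\qquad \norm{x_0-z}\le A\rho .
\end{equation*}
Then the first $M\rho^2$ slots certify $(G,z)$ at level $M$ with probability at least $1/M$.
\end{lemma}

\begin{proof}
We use induction on $\dim G$. If $G$ is a vertex, then $\pi_G=0$. For a given $G$ of positive dimension, we use a second induction on $k\ge0$ to prove the statement under the extra hypothesis that all but at most $k$ facets of $G$ are within $A/\rho$ of $\lambda$. For large $k$ this hypothesis is vacuous.

Suppose that the statement fails for some $A$, and take a counterexample for each $M=1,2,\dots$. Then $\rho\to\infty$ along this sequence. It suffices to show that, along a subsequence, $O(\rho^2)$ slots certify $(G,z)$ at level $O(1)$ with probability bounded away from zero. We will chain a bounded number of stages using the strong Markov property. The estimates for each stage are uniform over its allowed starting states.

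Pass to a subsequence on which each facet $G'$ of $G$ is either \emph{near}, meaning that $\rho\dist(\lambda,G')$ is bounded, or \emph{far}, meaning that it tends to infinity. At most $k$ facets are far.

\medskip\noindent\emph{Step 1: two near facets.}
Suppose that two distinct facets $G'$ and $G''$ of $G$ are near. They intersect, because disjoint faces are a positive distance apart. They are therefore not parallel, and $L_{G'}+L_{G''}=L_G$. We also have $z\in K_{G'}\cap K_{G''}$. By the first induction, $O(\rho^2)$ slots certify $(G',z)$ at level $O(1)$ with probability at least some $p>0$. By~\eqref{eq:stay} and Markov's inequality, the state is then within $O(\rho)$ of $z$ except with probability $p/2$. We next certify $(G'',z)$ in the same way. The two certificates together certify $(G,z)$ at level $O(1)$.

This settles the case $k=0$. From now on at most one facet is near, so at least one is far. Let $G^*$ be the near facet if there is one, and let $G^*=G$ otherwise. Let $u$ be the point of $G^*$ nearest to $\lambda$, so that $\norm{\lambda-u}=O(1/\rho)$. Let $\beta$ be a small constant times the least distance from $\lambda$ to a far facet. Then $\beta\rho\to\infty$.

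The relative boundary of $G^*$ lies in the far facets, so its distance from $u$ is at least a large multiple of $\beta$. If $G^*\not\subset F_j$, then the restriction of $\eps_j(\cdot)$ to $G^*$ is either a positive constant or a non-negative affine function with slope at least $c$. In both cases $\eps_j(u)\ge\beta$. Thus Lemma~\ref{lem:drift} eventually applies to $(G^*,u,\beta)$. Below, $D_t$ and $\bar D_t$ refer to this choice.

\medskip\noindent\emph{Step 2: certifying from distance $O(1/\beta)$.}
We claim that if the state is within $O(1/\beta)$ of some $z'\in K_G$, then the next $O(\beta^{-2})$ slots certify $(G,z')$ at level $O(1)$ with probability bounded away from zero. Passing to a subsequence, either $\beta\to0$ or $\beta$ is bounded below. In the first case, all but at most $k-1$ facets of $G$ are within $O(\beta)$ of $\lambda$. The claim is then the second induction hypothesis with $1/\beta$ in place of $\rho$.

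In the second case, the state is within a constant $A'$ of $z'$, and $\norm{\lambda-u}\to0$. Choose a large constant $\Gamma$ and then a large constant integer $b\ge\max\set{\Gamma,A'}$. For each vertex $q$ of $G$ in turn, take a block of $b^2$ slots on which
\begin{equation*}
  u_t=u+(\Gamma/b)(q-u)\in G .
\end{equation*}
By~\eqref{eq:tube} at scale $b$, with probability bounded away from zero the partial sums of $a_t-u_t$ have norm at most $b$ throughout these blocks. Lemma~\ref{lem:steer} then gives $\norm{x_t-z'}\le Cb$, with $C$ independent of $\Gamma$. The departures in the block of $q$ therefore sum to $b^2u+\Gamma b(q-u)$, up to an error of norm $Cb$.

Let $U$ be the span of the differences between the departures observed in these blocks. Subtracting the sums for two blocks gives $\dist(q-q',U)\le C/\Gamma$ for all vertices $q,q'$ of $G$. There are finitely many possibilities for $U$, so for large $\Gamma$ we must have $L_G\subset U$. Finally, if $g_{\hat B}(x_t,d_t)\le\gamma$ throughout, then $|\ip{d_t-d_{t'}}{\hat Bz'}|\le\gamma+Cb$ for all $t,t'$ in the blocks. Hence $\norm{\pi_G\hat Bz'}=O(1)$, as claimed.

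\medskip\noindent\emph{Step 3: descending from distance $O(\rho)$ to distance $O(1/\beta)$.}
Call $y\in K_G$ \emph{$\Lambda$-deep} if $g_B(y,d)\ge\Lambda\rho$ for all $d\in\Dcal\setminus G$. We claim that for each $A'$ there is $A''$ such that the following holds for all sufficiently large constants $\Lambda$. Suppose that the state is within $A'\rho$ of a $\Lambda$-deep point $y$. Then, with probability bounded away from zero, at a stopping time of order at most $\rho^2$ the state is within $O(1/\beta)$ of a point $z'\in K_G$ with $\norm{z'-y}\le A''\rho$. It is important that $A''$ does not depend on $\Lambda$.

If $G^*=G$, then Lemma~\ref{lem:drift}(a) shows that $D_t^2$ has drift at most $-1$ until $D_t\le C/\beta$. This hitting time has mean $O(\rho^2)$, and the claim follows from Markov's inequality and~\eqref{eq:stay}.

Now let $G^*$ be a facet of $G$. Let $e\in L_G$ be the $B$-unit vector that is $B$-orthogonal to $L_{G^*}$ and points out of $G$ through $G^*$. For $d\in(\Dcal\cap G)\setminus G^*$, the vector $u-d$ is the sum of a bounded vector in $L_{G^*}$ and a multiple of $e$ with coefficient at least $c$. Since $L_{G^*}$ is $B$-orthogonal to $K_{G^*}$, we have
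\begin{equation*}
  g_B(x_t,d)\ge c\ip{e}{x_t}_B-CD_t\qquad\text{when }\ip{e}{x_t}_B\ge0 .
\end{equation*}
Put $X_t=\ip{e}{x_t}_B/\Gamma'$ for a large constant $\Gamma'$. Because $\bar D_t\ge1/\beta\ge c$, the gap above exceeds $\gamma$ whenever $X_t>\bar D_t$. Departures outside $G$ are excluded near $y$ by depth. So, for any fixed $A_1$ and all large $\Lambda$,
\begin{equation}
  X_t>\bar D_t\ \text{ and }\ \norm{x_t-y}\le A_1\rho
  \quad\Longrightarrow\quad d_t\in G^*\ \text{ and }\ \Delta X_t=\ip{e}{a_t-u}_B/\Gamma' .
  \label{eq:free}
\end{equation}
These increments are bounded, with mean $O(1/\rho)=o(\beta)$ and variance at least $c$.

For any fixed $A_2$, depth also gives $y+A_2\rho e\in K_{G^*}$ when $\Lambda$ is large. Move to this point using~\eqref{eq:move} for the face $G^*$. The error in that move does not depend on $A_2$. So, choosing $A_2$ large and restarting the clock, we may assume that $X_0-\bar D_0\ge\rho$ and $\norm{x_0-y}=O(\rho)$. Since $\ip{e}{y}_B=0$, we also have $X_0=O(\rho)$.

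Apply~\eqref{eq:tube} with $b_t=u-A_3e/\rho$ for a large constant $A_3$. We obtain an event $\Ecal$, with probability at least some $p>0$, on which
\begin{equation*}
  X_0+\sum_{t<\ceil{\rho^2}}\ip{e}{a_t-u}_B/\Gamma'<0
  \qquad\text{and}\qquad \max_{t\le\ceil{\rho^2}}\norm{x_t-y}\le A_1\rho .
\end{equation*}
The second inequality comes from Lemma~\ref{lem:steer} with $z_t=y$ and $u_t=u$, and it fixes $A_1$. None of $A_1,A_2,A_3,p$ depends on $\Lambda$.

For a constant $A_4$, let $\tau$ be the first time at which $X_t\le\max\set{\bar D_t,A_4/\beta}$, or $\norm{x_t-y}>A_1\rho$, or $t=\ceil{\rho^2}$. By~\eqref{eq:free}, on $\Ecal$ the first of these conditions holds at time $\tau$. It remains to show that it is unlikely to be caused by a large value of $\bar D_t$. For this purpose consider
\begin{equation*}
  V_t=\exp\big(\theta\beta(\bar D_t-X_t)\big)-Q\exp(-\theta\beta X_t),
\end{equation*}
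with $\theta$ a small constant. Let $t<\tau$. By Lemma~\ref{lem:drift}(b) and a second-order expansion, the first exponential has non-positive drift when $\bar D_t\ge C/\beta$. Otherwise its drift is at most $C\beta^2\exp(-\theta\beta X_t)$. By the mean and variance bounds following~\eqref{eq:free}, the second exponential eventually has drift at least $c\theta^2\beta^2\exp(-\theta\beta X_t)$. Hence $V_{t\wedge\tau}$ is a supermartingale for a large constant $Q$ that does not depend on $A_4$.

We have $V_0\le\exp(-\theta\beta\rho)\to0$ and $X_\tau\ge A_4/\beta-C$. Optional stopping gives
\begin{equation*}
  \Pbb(\bar D_\tau\ge X_\tau)\le CQ\exp(-\theta A_4)+o(1)\le p/2
\end{equation*}
for large $A_4$. Thus, with probability at least $p/2$, we have $\bar D_\tau<X_\tau\le A_4/\beta$ and $\norm{x_\tau-y}\le A_1\rho$.

On this event, take the $B$-projection of $x_\tau$ onto $K_{G^*}$ and remove its component along $e$. The resulting point $z'$ is within $O(1/\beta)$ of $x_\tau$ and is $B$-orthogonal to $L_G$, so all points of $G$ tie at $z'$. It is eventually within $(A_1+1)\rho$ of $y$, so by depth every vertex outside $G$ is worse. Therefore $z'\in K_G$, which proves the claim.

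\medskip\noindent\emph{Step 4: extrapolating to $z$.}
Let $\ell=\dim N_G$ and fix affinely independent points $\omega_0,\dots,\omega_\ell$ in the relative interior of $N_G$. The points
\begin{equation*}
  y_i=z+\Lambda\rho B^{-1}\omega_i\in K_G
\end{equation*}
are $c\Lambda$-deep. For $i=0,\dots,\ell$ in turn, move near $y_i$ by~\eqref{eq:move}, descend to a point $z_i\in K_G$ by Step~3, and certify $(G,z_i)$ by Step~2. By~\eqref{eq:stay}, the last operation displaces the state by $O(1/\beta)=o(\rho)$ in expectation. We may therefore also require that it ends within $\rho$ of $z_i$.

All the resulting bounds on distances from the $y_i$ are independent of $\Lambda$. Hence $\norm{z_i-y_i}\le A^*\rho$ for a constant $A^*$, and we are free to choose $\Lambda$ last. The whole procedure takes $O(\rho^2)$ slots and succeeds with probability bounded away from zero.

The points $B(z_i-z)/(\Lambda\rho)$ lie in the span of $N_G$ and are within $\kappa A^*/\Lambda$ of the $\omega_i$. For large $\Lambda$, the origin is thus an affine combination of them with bounded coefficients. Equivalently, $z$ is an affine combination of $z_0,\dots,z_\ell$ with bounded coefficients. By linearity, $(G,z)$ is certified at level $O(1)$. This is the required contradiction.
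\end{proof}

We can now say what the demonstration teaches. The closer a constraint is to being a bottleneck, the more accurately the corresponding direction $r_j$ is learned.

\begin{theorem}\label{thrm:ident}
Let $\delta\in(0,1)$ and $T\ge1$. With probability at least $1-\delta$, every consistent $\hat B\in\Bcal_\kappa$ satisfies
\begin{equation}
  \norm{\pi_{F_j}\hat Br_j}\le C_\delta\big(\eps_j+T^{-1/2}\big)\qquad(1\le j\le m)
  \label{eq:rays}
\end{equation}
and, for every $x\in\Zbb_+^n$,
\begin{equation}
  g_{\hat B}(x,\mu(x;B))\le C_\delta\Big(g_B(x,\lambda)+\frac{\norm{x}}{\sqrt T}\Big).
  \label{eq:gap}
\end{equation}
\end{theorem}

\begin{proof}
Fix $j$ and put $\rho_*=1/(\eps_j+T^{-1/2})$. By~\eqref{eq:hoffman}, there is a constant $A\ge2$ with $\dist(\lambda,F_j)\le A/\rho_*$. Take $M$ from Lemma~\ref{lem:probe}. For constants $N$ and $Q\ge\sqrt{3M}$, define
\begin{equation*}
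  \rho_i=Q^{i-N-1}\rho_*,\qquad t_0=0,\qquad t_i=\ceil{2M\rho_i^2}\qquad(1\le i\le N).
\end{equation*}
If $\rho_1<M$, then $\rho_*<MQ^N$, and~\eqref{eq:rays} follows from $\norm{\hat Br_j}\le\kappa$. Otherwise $t_{i-1}\le3M\rho_i^2/Q^2$, $t_i-t_{i-1}\ge M\rho_i^2$ and $t_N\le T$.

Since $\lambda\in P$, we have $\ip{\lambda-d_t}{x_t}_B\le\gamma$. Together with $x_0=0$, this gives $\Ebb\norm{x_t}^2\le Ct$. Hence $\norm{x_{t_{i-1}}}\le\rho_i$ except with probability $CM/Q^2$. When this inequality holds, Lemma~\ref{lem:probe} shows that the slots in $[t_{i-1},t_i)$ certify $(F_j,\rho_ir_j)$ at level $M$ with conditional probability at least $1/M$. So all $N$ attempts fail with probability at most
\begin{equation*}
  (1-1/M)^N+CNM/Q^2 .
\end{equation*}
Choose $N$ and then $Q$ to make this at most $\delta/m$. Any success gives $\norm{\pi_{F_j}\hat Br_j}\le MQ^N/\rho_*$. A union bound over $j$ proves~\eqref{eq:rays}.

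Next write $\hat Br_j=b_j\nu_j+y_j$, where $y_j=\pi_{F_j}\hat Br_j$. We claim that $g_{\hat B}(r_j,s)\le C\norm{y_j}$ for all $s\in F_j$. If $b_j\ge0$, this holds because $s$ maximizes $\ip{\cdot}{\nu_j}$ over $P$. If $b_j<0$, then $\ip{r_j}{\nu_j}>0$ gives
\begin{equation*}
  \norm{r_j}^2\le\ip{r_j}{\hat Br_j}\le\norm{r_j}\norm{y_j}.
\end{equation*}
In that case $\norm{y_j}\ge1/\kappa$, and the claim is trivial. Finally, for $s=\mu(x;B)$, sublinearity and~\eqref{eq:decomp} give
\begin{equation*}
  g_{\hat B}(x,s)\le\sum_{j:\,s\in F_j}\alpha_jg_{\hat B}(r_j,s)
  \le C_\delta\sum_j\alpha_j\big(\eps_j+T^{-1/2}\big)
  \le C_\delta\Big(g_B(x,\lambda)+\frac{\norm x}{\sqrt T}\Big).\qedhere
\end{equation*}
\end{proof}

\subsection{A Finite Horizon Bound}

For the rest of this section, the demonstration is over and $\hat B$ is fixed. The processes $x_t$ and $\hat x_t$ are generated by $B$ and $\hat B$ from a common, fresh arrival sequence with the same law as before. Expectations are over these fresh arrivals. The learned policy sees only its own backlog. Our first guarantee includes critical loads.

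\begin{theorem}\label{thrm:finite}
Let $\lambda\in P$. With probability at least $1-\delta$ over the demonstration, every consistent $\hat B\in\Bcal_\kappa$ has the following property. If $x_0=\hat x_0=0$, then for every $H\ge1$,
\begin{equation}
  \Ebb\max_{t\le H}\norm{\hat x_t-x_t}\le C_\delta\Big(\frac{1}{\sqrt T}\,\Ebb\max_{t\le H}\norm{x_t}+\ln(2H)\Big).
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:moment} and Jensen's inequality give $\Ebb\max_{t<H}g_B(x_t,\lambda)\le C\ln(2H)$. Now substitute~\eqref{eq:gap} into Theorem~\ref{thrm:path}.
\end{proof}

\subsection{An Infinite Horizon Bound}

To let time tend to infinity, we must show that old discrepancies are forgotten. By~\eqref{eq:shrink}, each completed epoch shrinks the discrepancy by a constant factor. The next lemma identifies the only way in which an epoch can last a long time.

\begin{lemma}\label{lem:epoch}
In the setting of Theorem~\ref{thrm:path}, suppose that $\norm{a_t}\le\bar a$. Consider an epoch of $w_t=\hat x_t-x_t$, as defined in the proof of Lemma~\ref{lem:cycle} with matrix $\hat B$, $U=\Rbb^n$ and a sufficiently small $\theta_0$. If it begins at norm $R\ge C_0\eta$, then all but at most $R$ of the departures $d_t$ in the epoch, with $t<H$, lie in one affine hyperplane.
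\end{lemma}

\begin{proof}
We use the notation of that proof and the inner product of $\hat B$. The function
\begin{equation*}
  \phi(x)=\max_{s\in\Scal}\ip{s}{x+w^*}-\max_{s\in\Scal}\ip{s}{x}
\end{equation*}
is $C$-Lipschitz. Recall that $d_t$ has gap at most $\eta\le\theta^2R$ at $x_t$, and $\hat d_t$ has gap at most $\gamma$ at $x_t+w_t$. By~\eqref{eq:still},
\begin{equation*}
  \ip{d_t}{w^*}-\theta^2R\le\phi(x_t)\le\ip{\hat d_t}{w^*}+C\theta^2R .
\end{equation*}
At a flat step, $d_t-\hat d_t\in U'$ is orthogonal to $w^*$, so $\abs{\phi(x_t)-\ip{d_t}{w^*}}\le C\theta^2R$.

Consecutive flat steps $t<t'$ of the epoch are at most $N\le2\theta^2R$ slots apart, so $\norm{x_t-x_{t'}}\le C\theta^2R$. It follows that $\abs{\ip{d_t-d_{t'}}{w^*}}\le C\theta^2R<\theta R/2$. By~\eqref{eq:steep}, the vector $d_t-d_{t'}\in\Vcal$ is flat. Hence the departures at all flat steps lie in one translate of the proper subspace $U'$. There are at most $N\le R$ other steps.
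\end{proof}

\begin{theorem}\label{thrm:infinite}
Let $\lambda$ be in the interior of $P$. With probability at least $1-\delta$ over the demonstration, every consistent $\hat B\in\Bcal_\kappa$, including the output of Algorithm~\ref{algo}, satisfies
\begin{equation}
  \limsup_{t\to\infty}\Ebb\norm{\hat x_t-x_t}\le C_\delta\Big(\frac{\bar x}{\sqrt T}+\ln(2+\bar x)\Big)
\end{equation}
for all initial backlogs $x_0$ and $\hat x_0$. The constant depends only on $(\Scal,\kappa,\bar a,\sigma,\delta)$.
\end{theorem}

\begin{proof}
Put $W_t=\norm{\hat x_t-x_t}_{\hat B}$. Let $Z_t$ and $\hat Z_t$ be the processes of Lemma~\ref{lem:drift}(c) for the two systems, with $G=P$, $u=\lambda$ and $\beta=\eps$. Put $Y_t=Z_t^{1/2}+\hat Z_t^{1/2}\ge1$. Then $\norm{x_t}+\norm{\hat x_t}\le CY_t/\eps$, and for a constant $C_1$,
\begin{equation}
  (\Ebb Y_t^2)^{1/2}\le(1-c\eps^2)^{t/2}Y_0+C_1 .
  \label{eq:Y}
\end{equation}
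Consider a block of $H=kb$ slots, divided into $k$ sub-blocks of length $b=\ceil{Q/\eps^2}$, and let $\eta$ be as in Theorem~\ref{thrm:path}. We claim that for suitable constants $k$ and $Q$, and for all initial states,
\begin{equation}
  \Ebb[W_HY_H]\le\tfrac12W_0Y_0+C\,\Ebb[\eta Y_H].
  \label{eq:contract}
\end{equation}
We take $Q$ large enough that $(\Ebb Y_H^2)^{1/2}\le Y_0/16+C_1$. By Theorem~\ref{thrm:path}, we always have $W_H\le2W_0+C\eta$. This proves~\eqref{eq:contract} when $Y_0\ge16C_1$.

Suppose instead that $Y_0<16C_1$. Then $W_0\le C/\eps$, $\Ebb\norm{x_t}\le C/\eps$ for all $t$, and $(\Ebb Y_H^2)^{1/2}\le2C_1$. Let $\Ecal$ be the event that in some sub-block, all but at most $W_0$ of the departures $d_t$ lie in one affine hyperplane. Since $\Dcal$ is finite, it suffices to consider a fixed finite list of hyperplanes $\set{d:\ip{q}{d}=h}$ with $\norm q=1$. If the sub-block is $[t,t+b)$, then
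\begin{equation*}
  \Big|\sum_{i=t}^{t+b-1}(\ip{q}{a_i}-h)\Big|\le\norm{x_t}+\norm{x_{t+b}}+CW_0 .
\end{equation*}
By Markov's inequality, the right side exceeds $Q^{1/4}/\eps$ with probability at most $CQ^{-1/4}$. By the Berry--Esseen theorem, the left side is at most $Q^{1/4}/\eps$ with probability at most $CQ^{-1/4}$. Hence $\Pbb(\Ecal)\le CkQ^{-1/4}$.

Outside $\Ecal$, run consecutive epochs from time zero, stopping if one would begin at norm below $C_0\eta$. Each begins at norm at most $W_0$, so by Lemma~\ref{lem:epoch} none covers a whole sub-block. By time $H$, therefore, either we have stopped or $k$ epochs have been completed. In both cases,~\eqref{eq:shrink} and Lemma~\ref{lem:cycle} give $W_H\le2(1-c)^kW_0+C\eta$. By the Cauchy--Schwarz inequality,
\begin{equation*}
  \Ebb[W_HY_H]\le4C_1\big((1-c)^k+\Pbb(\Ecal)^{1/2}\big)W_0+C\,\Ebb[\eta Y_H].
\end{equation*}
Choosing $k$ and then $Q$ large proves~\eqref{eq:contract}.

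Apply~\eqref{eq:contract} to successive blocks, and let $\eta_i$ be the value of $\eta$ on block $i$. Using~\eqref{eq:Y} and Cauchy--Schwarz at the ends of blocks, and Theorem~\ref{thrm:path} inside blocks, we obtain
\begin{equation*}
  \limsup_{t\to\infty}\Ebb W_t\le C\limsup_{i\to\infty}(\Ebb\eta_i^2)^{1/2}.
\end{equation*}
On the event of Theorem~\ref{thrm:ident},
\begin{equation*}
  \eta_i\le C_\delta\Big(1+\max_tg_B(x_t,\lambda)+T^{-1/2}\max_t\norm{x_t}\Big),
\end{equation*}
where the maxima are over block $i$. For large $i$, Lemma~\ref{lem:moment} and a union bound show that the first maximum has $L^2$ norm at most $C\ln(2H)$. For the second, $Z_t-C\eps^2t$ is a supermartingale, $\eps^2H\le C$, and $\Ebb Z_t\le C$ for large $t$. The maximal inequality gives $\Pbb(\max_tZ_t\ge y)\le C/y$ on the block. So the second maximum has $L^2$ norm at most $C/\eps$. The result follows from~\eqref{eq:xbar}.
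\end{proof}

\section{Two Examples and Lower Bounds\label{sec:examples}}

We now show that neither the rate nor the choice of initial state is an artifact of the analysis. In this section a \emph{method} is any rule that turns $T$ observed slots into a scheduling policy. It may know the arrival law, and both the method and the policy may be randomized and history dependent. Its \emph{error} is $\limsup_t\Ebb\norm{\hat x_t-x_t}$, where the policy and the expert start empty and serve common fresh arrivals. In both examples $n=2$, the two arrival streams are independent, and $\eps$ has the same order as the parameter $\zeta$.

\begin{theorem}\label{thrm:lower}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\Scal=\set{(1,0),(0,1),(0,0)}$, with ties broken in this order. Let the arrivals be Bernoulli with mean $(1-\zeta)/2$, where $0<\zeta\le c/\sqrt T$. Suppose that the observed system starts empty. For every method there is an expert in $\Bcal_2$ against which the error is at least $c\bar x/\sqrt T$ with probability at least $1/3$.
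\item[(b)] Let $\Scal=\set{0,1}^2$. Let the arrivals take values in $\set{0,2}$ with mean $1-\zeta$, and let $1\le T\le c/\zeta^2$. Suppose that the observed system starts with $\ceil{1/\zeta}$ customers in each queue. For every method there is an expert in $\Bcal_3$ against which the error is at least $c\bar x$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we give two experts whose observed trajectories coincide with probability at least $2/3$. Let $x_t$ and $x_t'$ be their backlogs under common fresh arrivals. By the triangle inequality, the errors of any one policy against the two experts sum to at least $\limsup_t\Ebb\norm{x_t-x_t'}$. So it suffices to bound this quantity from below. By~\eqref{eq:xbar}, both experts have $\bar x$ of order $1/\zeta$.

(a) Take $B=I$ and $B'=\operatorname{diag}(1+\alpha,1)$, with $\alpha=1/(\Gamma\sqrt T)$ for a large constant $\Gamma$. Both policies serve one customer whenever the system is non-empty, so they have the same total backlog $N_t$. Because backlogs are integers, they make the same decision whenever $\alpha N_t<1$. Looking back to the last empty time gives
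\begin{equation*}
  \max_{t\le T}N_t\le1+2\max_{t\le T}\Big|\sum_{i<t}\big(a_i(1)+a_i(2)-(1-\zeta)\big)\Big| .
\end{equation*}
By Kolmogorov's inequality, the observed trajectories coincide with probability at least $2/3$ when $\Gamma$ is large.

Apply Lemma~\ref{lem:drift} to the facet $u(1)+u(2)=1$, with $u=(\frac12,\frac12)$ and $\beta=\frac12$. It gives $\Ebb\abs{x_t(1)-N_t/2}\le C$ and $\Ebb\abs{x_t'(1)-N_t/(2+\alpha)}\le C$. Therefore
\begin{equation*}
  \Ebb\norm{x_t-x_t'}\ge\frac{\alpha}{6}\,\Ebb N_t-C .
\end{equation*}
The upper limit of the right side is at least a constant times $\alpha/\zeta$ when $\zeta/\alpha$ is small.

(b) Take $B=I$ and $B'=\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$, and put $k=\ceil{1/\zeta}$. Both experts serve both queues as long as each backlog is within $k/4$ of $k$. By Kolmogorov's inequality, this remains so for $T\le c/\zeta^2$ slots with probability at least $2/3$.

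Let $G$ be the vertex $(1,1)$. Under $B'$ its cone is $K'=\set{x:x(2)/2\le x(1)\le2x(2)}$, and Lemma~\ref{lem:drift} with $\beta=1$ gives $\Ebb\dist(x_t',K')\le C$. Under $B$ its cone is the whole quadrant. At any time, $\norm{x_t}\le C/\zeta$ with probability at least $1/2$. From there,~\eqref{eq:move} with $\rho=1/\zeta$ brings the state within $C/\zeta$ of $(\Gamma/\zeta,0)$ with probability bounded away from zero, where $C$ does not depend on $\Gamma$. Taking $\Gamma$ large gives $\limsup_t\Ebb\dist(x_t,K')\ge c/\zeta$. Since distance to $K'$ is 1-Lipschitz and $\zeta$ is small, the result follows.
\end{proof}

Theorems~\ref{thrm:infinite} and~\ref{thrm:lower}(a) match up to constants once $\bar x\ge C\sqrt T\ln(2T)$. In heavy traffic, relative accuracy $\xi$ therefore takes $\Theta(\xi^{-2})$ observed slots from an empty start, however close the load is to capacity. Part~(b) shows that no bound independent of the load is possible when the observed system is already congested.

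The first example also shows why counting mistakes cannot prove our result. Let the expert be $B'$. When the two observed trajectories coincide, Algorithm~\ref{algo} returns $I$. As $\zeta\to0$, the expert spends almost all of its time at large states with $x(2)\approx(1+\alpha)x(1)$, where the policy $I$ serves queue~2. The expert, however, serves queue~1 in about half of all slots. The two rules thus disagree about half of the time along the expert's trajectory, and yet the backlogs that they generate differ by a fraction $O(1/\sqrt T)$.

\section{Extensions\label{sec:extensions}}

The load may change after the expert leaves. Suppose that the fresh arrivals have a different law satisfying~\eqref{eq:arrivals}, with mean $\lambda'$. Inequality~\eqref{eq:gap} holds at every state, and
\begin{equation*}
  g_B(x,\lambda)\le g_B(x,\lambda')+\kappa\norm{\lambda-\lambda'}\norm{x}.
\end{equation*}
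The proofs of Theorems~\ref{thrm:finite} and~\ref{thrm:infinite} use the demonstration only through~\eqref{eq:gap}. Both theorems therefore hold for the new law, with $1/\sqrt T$ replaced by $1/\sqrt T+\norm{\lambda-\lambda'}$ and with $\lambda'$ in the interior of $P$ for the second. The penalty is the absolute change in the arrival rate, even if that change multiplies the backlog many times over.

We can also work with less information. Theorem~\ref{thrm:ident} uses consistency only through the inequalities $g_{\hat B}(x_t,d_t)\le\gamma$. If $\kappa$ is known, we may impose these linear constraints over $\Bcal_\kappa$ directly. All of our guarantees then hold when only backlogs and departures are recorded, and the expert's chosen configurations are not.

\section{Conclusions and Future Work\label{sec:conclusions}}

We have shown that a cone scheduler fitted to a demonstration from an empty system can replace the expert indefinitely. Up to an additive logarithmic term, it reproduces the expert's backlog with the optimal relative error $O(1/\sqrt T)$, uniformly in the load and with no assumption on the number of bottlenecks.

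Several questions remain open. Our constants come from inductions over faces and from compactness, and we have no useful bound on their growth with $n$. We do not know whether the additive logarithm in Theorem~\ref{thrm:infinite} is necessary. Finally, Theorem~\ref{thrm:path} holds for arbitrary arrivals, but the identification bound uses~\eqref{eq:arrivals}. It would be valuable to extend it to unbounded or temporally correlated arrivals and to overloaded systems.

\end{document}
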